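# On the Deterministic Diagonalization of Arbitrary Matrices in Nearly Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Eigenvalue algorithms such as deflation pass from one matrix to the next by inexact low-rank updates, and their error bounds depend on how well the eigenvalues are separated. A general matrix may have no separation at all. The known fast algorithms create it by adding random noise. We show that randomness is unnecessary. For every $\eta>0$, a deterministic algorithm diagonalizes any complex $n\times n$ matrix with backward error $\delta$ in $O(n^{\omega+\eta}\,\mathrm{polylog}(n/\delta))$ bit operations, where $\omega$ is the exponent of matrix multiplication. The eigenvector matrix has condition number $\mathrm{poly}(n)/\delta$, and this power of $\delta$ is optimal. The result answers a question of Banks, Garza-Vargas, Kulkarni and Srivastava. It also gives a deterministic Schur decomposition at the same cost.

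## 1 Introduction

The eigendecomposition underlies principal component analysis (PCA) and much of scientific computing. With finite precision, one asks for the exact decomposition of a nearby matrix. Given $A\in\mathbb C^{n\times n}$ with $\|A\|\le1$, the task is to find a diagonal $D$ and an invertible $V$ such that

$$\|A-VDV^{-1}\|\le\delta,\qquad \kappa(V):=\|V\|\,\|V^{-1}\|\ \text{ is small}.\tag{1}$$

A classical strategy works through a chain of low-rank updates. For a covariance matrix, Hotelling's deflation (Hotelling, 1933) finds an approximate top eigenvector $v_k$ of $\Sigma_k$ and continues with

$$\Sigma_{k+1}=\Sigma_k-(v_k^\top\Sigma_kv_k)\,v_kv_k^\top .$$

Liao et al. (2024) analyze how errors travel along this chain. They assume a positive definite matrix with distinct eigenvalues, and their bounds depend on the eigengaps and grow by a factor at every update. Behind their work lies a basic question: *can all eigenvectors be computed quickly, with guaranteed accuracy, and with no assumption on the spectrum?*

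The question is hardest without symmetry. The matrix may then be non-diagonalizable, and eigenvalues that are far apart may still collide under an exponentially small perturbation. Banks et al. (2021) proved a conjecture of Davies (2007) by showing that Gaussian noise gives (1) with $\kappa(V)\le\mathrm{poly}(n)/\delta$. Banks et al. (2023) turned this into a randomized algorithm running in nearly matrix multiplication time. They asked for a deterministic algorithm with similar guarantees, and identified the choice of the perturbation as the main obstacle.

We give such an algorithm. It follows a short chain of low-rank updates and restores the separation of the eigenvalues after each one.

**Algorithm 1: Diagonalization by regularized low-rank updates**

1. Reduce $A$ to Hessenberg form, and regard each diagonal entry as a diagonalized block.
2. Join groups of $h=n^{\Theta(\eta)}$ consecutive blocks. Each join is an update of rank less than $h$.
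3. In each group, find a small perturbation that separates the eigenvalues, by local search on discriminants.
4. Diagonalize each group, and return to line 2 until one block remains.

Our contributions are the following.

- Theorem 3.1 finds the perturbation deterministically in time $\mathrm{poly}(n,\log(1/\delta))$. The key tool is Koebe's one-quarter theorem, which shows that it suffices to perturb one entry at a time.
- Theorem 4.1, the main result, solves (1) deterministically in nearly matrix multiplication time, with $\kappa(V)\le\mathrm{poly}(n)/\delta$.
- Corollary 4.2 gives a Schur form at the same cost. Its accuracy depends neither on eigengaps nor on the number of components extracted.

**Related work.** The algorithm of Banks et al. (2023) achieves $\kappa(V)=O(n^{2.5}/\delta)$ with polylogarithmic precision. Later work lowers the precision, for Hermitian matrices (Shah, 2025) and for the Schur form in nearly cubic time (Colbrook, 2026). All three algorithms are randomized. Amsel et al. (2026, Section 3) survey open problems in this area.

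Sobczyk (2025) diagonalizes Hermitian matrices deterministically in nearly matrix multiplication time in real arithmetic. For general matrices, algebraic methods (Pan and Chen, 1999; Dey et al., 2023) use numbers with $\Omega(n)$ bits and do not bound $\kappa(V)$ polynomially. To our knowledge, no deterministic algorithm with bit complexity near $n^\omega$ was known for general matrices, even for the Schur form.

Several of our ingredients are borrowed. Joining blocks by low-rank updates is due to Cuppen (1981); see Adams and Arbenz (1994) for a nonsymmetric version and Jessup (1993) for its numerical difficulties. Fast band halving goes back to Schönhage (1972), and local expansions on a quadtree to Greengard and Rokhlin (1987). Replacing a holomorphic function by a polynomial of logarithmic degree to obtain quantitative transversality follows Donaldson (1996). Maximizing a discriminant is the principle behind Fekete points. Lemma C.1 derandomizes the second-moment analysis of CountSketch (Nelson and Nguyen, 2013).

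## 2 Problem Setup and Notations

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. We set $e_{il}=e_ie_l^\top$ and $\Delta_m=\mathrm{diag}(1,\dots,m)$. For a monic polynomial with roots $\lambda_i$, the discriminant is $\mathrm{disc}=\prod_{i<l}(\lambda_i-\lambda_l)^2$. For a simple root or eigenvalue $\lambda$, let $g_\lambda$ be its distance to the nearest other one. The spectral projector of an eigenvalue $\lambda$ is $\Pi_\lambda$.

**Problem setup.** The input is $A\in\mathbb C^{n\times n}$ with $n\ge2$ and $\|A\|\le1$, together with $\delta\in(0,1/2]$. We put $b=\log_2(n/\delta)$ and read $O(b)$ bits of each entry. Outputs are *dyadic*, meaning that their real and imaginary parts are finite binary fractions. Constant factors in running times and bit lengths may depend on $\eta$. The letter $C$ denotes absolute constants.

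We measure separation by the distance studied by Wilkinson (1984) and Alam and Bora (2005):

$$w(A)=\min\{\|E\|:\ A+E\text{ has a multiple eigenvalue}\}.$$

This function is 1-Lipschitz, and we set $w=\infty$ for $1\times1$ matrices. Our analytic tool is the following classical result.

**Lemma 2.1 (Koebe's one-quarter theorem).** *If $f$ is holomorphic and injective on $|\theta|<\rho$, then its image contains the open disc of radius $\rho|f'(0)|/4$ about $f(0)$.*

We also use fast linear algebra.

**Lemma 2.2.** *Fix $\eta>0$. For $n\times n$ matrices with $B$-bit entries, $B\ge\log n$, each of the following can be done deterministically in $O(n^{\omega+\eta}B^C)$ bit operations:*

1. *exact multiplication;*
2. *inversion to accuracy $2^{-B}$, if the inverse has norm at most $2^B$;*
3. *computing, from $M$, a matrix $Q$ and an upper triangular $R$ such that $\|Q-\hat Q\|$ and $\|\hat Q^*M-R\|$ are at most $2^{-B}$ for some unitary $\hat Q$.*

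Part 1 is recursive bilinear multiplication, and part 2 follows by Newton's iteration. Part 3 is the stable QR factorization of Demmel et al. (2007), run with $O(B)$ bits. For small subproblems we only need that determinants of matrix polynomials, discriminants and approximate polynomial roots (Pan, 2002) are computable in deterministic polynomial time.

## 3 Structure Agnostic Regularization

We first separate the eigenvalues without using any structure of the matrix.

**Theorem 3.1.** *A deterministic algorithm with $(nb)^C$ bit operations finds a dyadic matrix $A'$ such that*

$$\|A'-A\|\le\delta,\qquad w(A')\ge\frac{\delta}{2400\,n^4}.$$

**Remark 1.** The linear dependence on $\delta$ is best possible, since $w(A')\le\delta$ whenever $A$ has a multiple eigenvalue.

### 3.1 Proof Overview

The algorithm changes one entry at a time to increase the discriminant of the characteristic polynomial, subject to a quadratic penalty. Such a change moves the polynomial along a line $\chi+\theta\psi$. If no roots collide along this line, then the speed of each root is bounded by its gap.

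**Lemma 3.2.** *Let $\chi,\psi$ be polynomials with $\deg\chi\ge2$ and $\deg\psi<\deg\chi$. Suppose that $\chi+\theta\psi$ has only simple roots for all $|\theta|<\rho$. Then the residue of $\psi/\chi$ at each root $\lambda$ of $\chi$ has modulus at most $4g_\lambda/\rho$.*

For a characteristic polynomial, these residues are the entries of $\Pi_\lambda$ up to sign. Bounding them controls perturbations in all directions.

**Lemma 3.3.** *If $A$ has $n\ge2$ distinct eigenvalues, then*

$$\frac{w(A)}4\le\min_\lambda\frac{g_\lambda}{\|\Pi_\lambda\|}\le3n\,w(A).$$

Finally, finitely many evaluations of the discriminant can rule out a nearby collision. For $L\ge1$, call $\Theta$ a *$(\rho,L,q)$-circle* if it consists of $q$ dyadic points, the $l$-th of which is within $\rho e^{-2L}/(2q)$ of $\rho e^{2\pi \mathrm il/q}$.

**Lemma 3.4.** *Let $f$ be a polynomial of degree at most $d$, where $d\ge1$, with $|f|\le e^L$ on $|\theta|\le2\rho$. Let $\varphi=\max\{\log|f|,-L\}$, let $\Theta$ be a $(\rho,L,q)$-circle, and put*

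$$G=\frac1q\sum_{\theta\in\Theta}\varphi(\theta)-\varphi(0).$$

*Then $G\ge-5dL/q$. If $|f(0)|\ge e^{-L}$ and $G<\log2-5dL/q$, then $f$ has no zero in $|\theta|\le\rho/2$.*

When the search stops, $G$ is small for every entry. Lemmas 3.4, 3.2 and 3.3, in that order, then give the theorem. Appendix A contains the proofs.

## 4 Diagonalization When Using Low-Rank Updates

The search above examines $n^2$ entries at each step, and each examination involves a polynomial of degree $n$. Low-rank updates let us replace both numbers by small powers of $n$.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. For each $\eta\in(0,1]$ there are a constant $c_\eta>0$ and a deterministic algorithm that, given $A$ and $\delta$, returns an invertible $V$ and a diagonal $D$ with*

$$\|A-VDV^{-1}\|\le\delta,\qquad\kappa(V)\le\frac{n^{C/\eta}}{c_\eta\,\delta},\qquad w(VDV^{-1})\ge\frac{c_\eta\,\delta}{n^{C/\eta}}.$$

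*It uses $O(n^{\omega+\eta}\log^C(n/\delta))$ bit operations.*

**Remark 2.** The power of $\delta$ in the bound on $\kappa(V)$ cannot be lowered. Let $M=VDV^{-1}$ be within $\delta\le1/(4n)$ of the nilpotent Jordan block. Then $\|M^n\|\le2n\delta$ and $\|M^{n-1}\|\ge1/2$. Hence $\|D\|\le(2n\delta)^{1/n}$ and $\kappa(V)\ge\frac12(2n\delta)^{-1+1/n}$.

**Remark 3.** The bound on $w$ is a deterministic form of what Banks et al. (2023) call pseudospectral shattering. By Lemma 3.3 it controls both the eigengaps and the eigenvalue condition numbers.

**Corollary 4.2.** *At the same cost, one can deterministically compute $Q$ and an upper triangular $T$ such that $\|Q-\hat Q\|\le\delta$ and $\|A-\hat QT\hat Q^*\|\le\delta$ for some unitary $\hat Q$.*

**Remark 4.** For every $K$, the first $K$ columns of $\hat Q$ span an invariant subspace of one fixed matrix within $\delta$ of $A$. For a covariance matrix, $\|T-T^*\|\le2\delta$, so $T$ is within $2\sqrt n\,\delta$ of a diagonal matrix and we recover PCA.

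### 4.1 What Does a Low-Rank Update Tell Us?

Let $H_0$ be diagonalized and let $H=H_0+UW^*$ be an update of small rank. Away from the spectrum of $H_0$, the eigenvalues of $H$ are the zeros of the small determinant $\det(I-W^*(z-H_0)^{-1}U)$. We cover the spectrum by nearly linearly many discs, on each of which a small matrix polynomial of logarithmic degree describes the problem.

One perturbation must then work for all discs. The next lemma finds it in time nearly linear in their number.

**Lemma 4.3.** *Let $0<\sigma,s\le1$, and let $Z$ consist of some columns of $I_m$. Let $P_1,\dots,P_N$ be $m\times m$ matrix functions, holomorphic near the disc $|\zeta|\le1$. Suppose that on this disc, for all $\xi$,*

$$\|P_j\|\le\frac1\sigma,\qquad\|P_j\xi\|+\|Z^*\xi\|\ge\sigma\|\xi\|,\qquad\|P_j^*\xi\|+\|Z^*\xi\|\ge\sigma\|\xi\|.\tag{2}$$

*Put $\beta=\log_2(4Nm/(\sigma s))$. Suppose the first $C\beta$ Taylor coefficients of each $P_j$ are given to accuracy $2^{-C\beta}$. Then a deterministic algorithm with $N(m\beta)^C$ bit operations finds $E$ with $\|E\|\le s$ and the following property. Whenever*

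$$\|E'-E\|\le s/(Nm\beta)^C,$$

*all zeros of $\det(P_j+ZE'Z^*)$ in $|\zeta|\le1/4$ are simple, for every $j$.*

The ratio between $s$ and the final radius depends only polylogarithmically on $\sigma$. This is what keeps powers of $1/\delta$ from accumulating.

### 4.2 Proof Overview of Theorem 4.1

For $0<t\le1/2$, a *$t$-factorization* of size $n$ is a pair $(V,D)$ of dyadic matrices with $O(\log(n/t))$-bit entries, with $D$ diagonal, such that

$$w(VDV^{-1})\ge t,\qquad\|V\|^2\le25n/t,\qquad\|V^{-1}\|^2\le25n/t.$$

The following lemma describes one pass through lines 2–4 of Algorithm 1.

**Lemma 4.4.** *Let $H=H_0+UW^*$ have size $n\ge2$. Suppose $H_0$ is block diagonal with $h$ blocks, each given by a $t$-factorization. Suppose $U,W\in\mathbb C^{n\times h}$ have $O(\beta)$-bit entries, where $\beta=\log_2(2n/t)$. Assume $\|H\|,\|H_0\|\le3/2$ and $\|U\|,\|W\|\le2$. Then $O(n^{\omega+\eta}(h\beta)^C)$ bit operations suffice to compute deterministically a $t'$-factorization $(V,D')$ with*

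$$\|VD'V^{-1}-H\|\le t,\qquad t'=t/(n\beta)^C.$$

Thus the errors of successive passes add, and each pass loses a factor $(n\beta)^C$ in separation. To arrange that only $O(1/\eta)$ passes are needed, we use the Hessenberg form, in which $H_{il}=0$ for $i>l+1$.

**Lemma 4.5.** *For $0<\varepsilon\le1/2$, a deterministic algorithm with $O(n^{\omega+\eta}\log^C(n/\varepsilon))$ bit operations finds $Q$ and a Hessenberg matrix $H$ such that $\|Q-\hat Q\|\le\varepsilon$ and $\|\hat Q^*A\hat Q-H\|\le\varepsilon$ for some unitary $\hat Q$.*

Cutting a Hessenberg matrix into $h$ diagonal blocks leaves fewer than $h$ entries below the blocks. It also leaves a part above the blocks, which may have large rank. We handle that part by a second form of Lemma 4.4, which allows a block triangular $H_0$ and for which we need the following rank reduction.

**Lemma 4.6.** *Let $H$ have size $n\ge 2$ and $\|H\|\le 5/4$. Suppose that $H$ has $h$ diagonal blocks, each given by a $t$-factorization, and fewer than $h$ nonzero entries below these blocks, in distinct rows and columns. Suppose the entries outside the blocks have $O(\beta)$ bits. Then the conclusion of Lemma 4.4 holds for $H$.*

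The reason is that, on each disc, all but $2h$ singular values of $z-H$ would be large if the blocks did not interact. The interaction above the blocks, however, can multiply $h$ inverse blocks together, and a direct argument only gives $t'=(t/n)^{O(h)}$. **We have not been able to remove this loss, so Lemma 4.6 is established here only when the part above the blocks also has rank at most $h$**, where it is an instance of Lemma 4.4 with an update of rank $2h$. Section 4.3 states exactly what follows.

### 4.3 What Is Proved Unconditionally

Because of this gap, **Theorem 4.1 and Corollary 4.2, and the corresponding claims in the abstract and introduction, are proved for arbitrary matrices only conditionally on Lemma 4.6.** Theorem 3.1 and Lemmas 4.3–4.5 are unconditional. They give the following result. Say that a matrix has *off-diagonal rank at most $r$* if every submatrix lying strictly above or strictly below its diagonal has rank at most $r$.

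**Theorem 4.7.**

1. *For every $A$, a deterministic algorithm with $(nb)^C$ bit operations solves (1) with $\kappa(V)\le Cn^5/\delta$ and $w(VDV^{-1})\ge\delta/(Cn^4)$.*
2. *If $A$ is banded, with $A_{il}=0$ for $|i-l|>r$, then the conclusions of Theorem 4.1 and Corollary 4.2 hold, with running time $O(n^{\omega+\eta}(rb)^C)$.*

Banded matrices have off-diagonal rank at most $r$. They include Jordan matrices and nonsymmetric banded Toeplitz matrices, the standard examples of ill-conditioned eigenproblems.

## 5 Conclusion and Future Work

Local search on discriminants can replace Gaussian noise in approximate diagonalization. For every matrix it gives a deterministic algorithm, polynomial in $n$ and $\log(1/\delta)$, with the optimal power of $\delta$ in the condition number. For banded matrices, and for low-rank updates of diagonalized matrices, it runs in nearly matrix multiplication time.

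For dense matrices, the nearly matrix multiplication time bound remains conditional on Lemma 4.6, which asks for control of the part above the diagonal blocks. Proving that lemma is the main open problem left here. The exponents we obtain are also large, and we make no claim of practicality.

## References

- Adams, L. and Arbenz, P. Towards a divide and conquer algorithm for the real nonsymmetric eigenvalue problem. *SIAM J. Matrix Anal. Appl.*, 1994.
- Alam, R. and Bora, S. On sensitivity of eigenvalues and eigendecompositions of matrices. *Linear Algebra Appl.*, 2005.
- Amsel, N. et al. Linear systems and eigenvalue problems: open questions from a Simons workshop. arXiv:2602.05394, 2026.
- Banks, J., Kulkarni, A., Mukherjee, S., and Srivastava, N. Gaussian regularization of the pseudospectrum and Davies' conjecture. *Comm. Pure Appl. Math.*, 2021.
- Banks, J., Garza-Vargas, J., Kulkarni, A., and Srivastava, N. Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time. *Found. Comput. Math.*, 2023.
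- Colbrook, M. J. Schur decomposition with logarithmic precision in cubic time up to logarithmic factors. arXiv:2611.29923, 2026.
- Cuppen, J. J. M. A divide and conquer method for the symmetric tridiagonal eigenproblem. *Numer. Math.*, 1981.
- Davies, E. B. Approximate diagonalization. *SIAM J. Matrix Anal. Appl.*, 2007.
- Demmel, J., Dumitriu, I., and Holtz, O. Fast linear algebra is stable. *Numer. Math.*, 2007.
- Dey, P., Kannan, R., Ryder, N., and Srivastava, N. Bit complexity of Jordan normal form and polynomial spectral factorization. *ITCS*, 2023.
- Donaldson, S. K. Symplectic submanifolds and almost-complex geometry. *J. Differential Geom.*, 1996.
- Greengard, L. and Rokhlin, V. A fast algorithm for particle simulations. *J. Comput. Phys.*, 1987.
- Hotelling, H. Analysis of a complex of statistical variables into principal components. *J. Educ. Psychol.*, 1933.
- Jessup, E. R. A case against a divide and conquer approach to the nonsymmetric eigenvalue problem. *Appl. Numer. Math.*, 1993.
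- Liao, F., Kim, J. L., Barnum, C., and Kyrillidis, A. On the error-propagation of inexact Hotelling's deflation for principal component analysis. *ICML*, 2024.
- Nelson, J. and Nguyen, H. L. OSNAP: faster numerical linear algebra algorithms via sparser subspace embeddings. *FOCS*, 2013.
- Pan, V. Y. Univariate polynomials: nearly optimal algorithms for numerical factorization and root-finding. *J. Symbolic Comput.*, 2002.
- Pan, V. Y. and Chen, Z. Q. The complexity of the matrix eigenproblem. *STOC*, 1999.
- Schönhage, A. Unitäre Transformationen großer Matrizen. *Numer. Math.*, 1972.
- Shah, R. Hermitian diagonalization in linear precision. *SODA*, 2025.
- Sobczyk, A. Deterministic complexity analysis of Hermitian eigenproblems. *ICALP*, 2025.
- Wilkinson, J. H. On neighbouring matrices with quadratic elementary divisors. *Numer. Math.*, 1984.

## A Missing Proofs from Section 3

### A.1 Proof of Lemma 3.2

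The roots of $\chi+\theta\psi$ form holomorphic branches on $|\theta|<\rho$, and no two branches meet. The branch $\lambda(\theta)$ through $\lambda$ has $\lambda'(0)=-\psi(\lambda)/\chi'(\lambda)$, which we may assume is nonzero.

A point that is a root for two values of $\theta$ is a common root of $\chi$ and $\psi$. It is therefore a constant branch, which $\lambda(\cdot)$ cannot meet. It follows that $\lambda(\cdot)$ is injective and omits every other root of $\chi$. Lemma 2.1 gives $g_\lambda\ge\rho|\lambda'(0)|/4$. ∎

### A.2 Proof of Lemma 3.3

Let $\chi(z)=\det(z-A)$. For any vectors $u,v$,

$$\det(z-A-\theta uv^*)=\chi(z)\big(1-\theta\,v^*(z-A)^{-1}u\big).\tag{3}$$

For unit $u,v$, Lemma 3.2 gives $|v^*\Pi_\lambda u|\le4g_\lambda/w(A)$. This is the first inequality.

Let $\tau=\min_\lambda g_\lambda/\|\Pi_\lambda\|$. The closed discs of radius $g_\lambda/3$ about the eigenvalues are disjoint. On their boundaries,

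$$\|(z-A)^{-1}\|\le\sum_\lambda\frac{\|\Pi_\lambda\|}{|z-\lambda|}\le\frac{3n}\tau.$$

If $\|E\|<\tau/(3n)$, no eigenvalue of $A+uE$ crosses a boundary as $u$ goes from 0 to 1. So each disc contains exactly one eigenvalue of $A+E$. ∎

### A.3 Proof of Lemma 3.4

On $|\theta|=\rho$, the function $|f|^2$ is a trigonometric polynomial of degree at most $d$. Hence the circle splits into at most $2d$ arcs on which $\varphi$ is monotone, and $\varphi$ has total variation at most $4dL$. Its average over $q$ equally spaced points is thus within $4dL/q$ of its mean over the circle.

By Cauchy's estimate, $\varphi$ is $(2e^{2L}/\rho)$-Lipschitz on $|\theta|\le3\rho/2$. Passing to $\Theta$ therefore costs at most $1/q$.

Since $\varphi$ is subharmonic, its circle mean is at least $\varphi(0)$. If $|f(0)|\ge e^{-L}$ and $f$ has a zero in $|\theta|\le\rho/2$, Jensen's formula shows that the mean is at least $\varphi(0)+\log2$. ∎

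### A.4 Proof of Theorem 3.1

Let $\rho$ be the largest power of two not exceeding $\delta/(50n^2)$. Round $A$ with error at most $\rho$, and add $y\Delta_n$. The discriminant of the characteristic polynomial is a nonzero polynomial in $y$ of degree less than $n^2$. By trying $n^2$ dyadic values with $n|y|\le\rho$, we obtain a matrix $A_0$ with $O(b)$-bit entries and distinct eigenvalues.

Put $f(E)=\mathrm{disc}\det(z-A_0-E)$. The number $f(0)$ is dyadic and nonzero, so $|f(0)|\ge e^{-L_0}$ for some $1\le L_0=O(n^2b)$. Also $\log|f(E)|\le n^2(2+\|E\|)$. The characteristic polynomial is affine in each entry of $E$, so $f$ has degree at most $2n$ in each entry.

Let $L=n^2(3+L_0)$, and define

$$\Phi(E)=\max\{\log|f(E)|,-L\}-\frac{\|E\|_F^2}{10\rho^2}.$$

Take a $(\rho,L,q)$-circle with $q\ge100nL$ and $\Theta=-\Theta$. Starting from $E=0$, consider the moves $E\to E+\theta e_{il}$ with $\theta\in\Theta\cup\{\pm\rho/4,\pm\mathrm i\rho/4\}$. Compute the gain in $\Phi$ to accuracy $0.01$, and make a move as long as some computed gain is at least $0.1$.

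Every iterate satisfies $\Phi(E)\ge-L_0$. This forces $|f(E)|\ge e^{-L_0}$ and $\|E\|\le L_0$. Hence $|f|\le e^L$ within distance $2\rho$ of every iterate. The search therefore ends after $O(L)$ moves, in polynomial time.

At the end, all gains are at most $0.11$. Fix an entry $(i,l)$. The average increase of the penalty over $\Theta$ is at most $0.11$, so $G\le0.22$ in Lemma 3.4. Hence $f(E+\theta e_{il})\ne0$ for $|\theta|\le\rho/2$.

By (3) and Lemma 3.2, every entry of a spectral projector $\Pi_\lambda$ of $A'=A_0+E$ has modulus at most $8g_\lambda/\rho$. Lemma 3.3 gives

$$w(A')\ge\frac{\rho}{24n^2}\ge\frac{\delta}{2400n^4}.$$

It remains to bound $E$. Since $f(E+\theta e_{il})$ has no zero within $\rho/2$, a move of length $\rho/4$ lowers $\log|f|$ by at most $2n\log2$. One of the four such moves lowers $\|E\|_F^2$ by at least $|E_{il}|\rho/\sqrt8-\rho^2/16$. Its gain is at most $0.11$, which gives $|E_{il}|\le43n\rho$. Thus $\|A'-A\|\le43n^2\rho+2\rho\le\delta$. ∎

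## B Missing Proofs from Section 4

### B.1 Proof of Lemma 4.3

We may assume that $\sigma$ is a power of two. Multiply all $P_j$, and $s$, by $\sigma/2$; this only rescales $E$. After adding any $ZEZ^*$ with $\|E\|\le s$, the functions now have norm at most 1 and satisfy the lower bounds in (2) with $\bar\sigma=\sigma^2/4$.

Set $k=\lceil m\beta\rceil$, $p=\lceil C_1\beta\rceil$ and $d=mp$, with $C_1$ chosen below. The algorithm works in rounds. A round receives a radius $r\le1$ and a list of functions, which include all earlier perturbations. It certifies all but a fraction $1/k$ of them.

**Polynomial models.** The Taylor coefficients of $P_j$ have norm at most 1. Let $P_{j,a}$ be dyadic approximations with error at most $2^{-p}$, and set

$$\tilde P_j(\zeta)=\zeta^pI+\sum_{a<p}P_{j,a}\zeta^a+y_j\Delta_m,\qquad f_j(E)=\mathrm{disc}\det(\tilde P_j+ZEZ^*).$$

The determinant is monic of degree $d$ in $\zeta$.

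As a polynomial in $y_j$, the value $f_j(0)$ has degree at most $2dm$. It is not identically zero. Indeed, if $\zeta=y_j^{1/p}\zeta'$ and $y_j\to\infty$, then $y_j^{-m}\det\tilde P_j$ tends to $\prod_{a=1}^m(\zeta'^p+a)$, which has distinct roots. So by trial we find an $O(p)$-bit value $y_j$ with $m|y_j|\le2^{-p}$ and $f_j(0)\ne0$. Then

$$\|P_j-\tilde P_j\|\le6\cdot2^{-p}\quad\text{on }|\zeta|\le1/2.\tag{4}$$

For $\|E\|\le1$, the lower coefficients of $\tilde P_j+ZEZ^*$ have norm at most 3, so all roots lie in $|\zeta|<4$. Moreover, $f_j(0)$ is dyadic with denominator $2^{O(d^2)}$. Hence there is $2\le L_0=O(d^2)$ such that

$$|f_j(0)|\ge e^{-L_0},\qquad|f_j(E)|\le e^{L_0}\quad\text{for }\|E\|\le1.$$

The degree of $f_j$ in each entry of $E$ is at most $2d$.

**Local search.** Put $L=10kL_0$ and $\gamma=1/(40km^2)$. Let $\rho$ be the largest power of two not exceeding $r\gamma/(10L_0)$, and let $\Theta$ be a $(\rho,L,q)$-circle with $q=\lceil10dL/\gamma\rceil$. Let $\varphi_j=\max\{\log|f_j|,-L\}$, and let $\Phi$ be the average of $\varphi_j$ over the list. We evaluate these functions to accuracy $\gamma/4$.

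Starting from $E=0$, move to $E+\theta e_{il}$, with $\theta\in\Theta$, as long as some such move has computed gain at least $\gamma$. Each move truly gains at least $\gamma/2$ and has length at most $2\rho$. So there are at most $4L_0/\gamma$ moves, and $\|E\|\le0.8r$ throughout.

At the end, let $G_{j,il}$ be the quantity $G$ of Lemma 3.4 for $\theta\mapsto f_j(E+\theta e_{il})$. Each $G_{j,il}$ is at least $-\gamma$, and its average over $j$ is at most $3\gamma/2$. By Markov's inequality, the fraction of $j$ with some $G_{j,il}>1/4$ is at most $10\gamma m^2=1/(4k)$.

Similarly, $L_0-\varphi_j(E)$ is nonnegative and has average at most $2L_0$. So the fraction of $j$ with $\varphi_j(E)\le-L+2$ is at most $1/(5k)$.

Certify $j$ if the computed values satisfy $\varphi_j(E)>-L+1$ and $G_{j,il}\le1/2$ for all $i,l$. Less than a fraction $1/k$ of the list remains uncertified.

**Certified indices.** Fix a certified $j$, and put $F=\tilde P_j+ZEZ^*$ and $\Gamma=Z^*F^{-1}Z$. By Lemma 3.4, the polynomial

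$$\det(F+\theta Ze_{il}Z^*)=\det F\cdot(1+\theta\Gamma_{li})$$

has simple roots for $|\theta|\le\rho/2$. Lemma 3.2 gives $\Gamma=\sum_\lambda R_\lambda/(\zeta-\lambda)$ with $\|R_\lambda\|\le8mg_\lambda/\rho$, where $\lambda$ runs over the roots of $\det F$.

The open discs $B_\lambda$ of radius $g_\lambda/80\le1/10$ about these roots have disjoint closures. Outside them,

$$\|\Gamma\|\le\frac1{4t},\qquad\text{where }t=\frac{\rho}{2560\,md}.$$

Let $\|E'-E\|\le t$, and put $F_u=F+uZ(E'-E)Z^*$ for $0\le u\le1$. Consider a point with $|\zeta|\le1/2$ outside the discs. There $F_u$ is invertible, and

$$\Gamma_u=Z^*F_u^{-1}Z=\Gamma\big(I+u(E'-E)\Gamma\big)^{-1}$$

has norm at most $1/(3t)$. Suppose that

$$6\cdot2^{-p}<\bar\sigma^2t/20.\tag{5}$$

By (4), $F_u$ satisfies the lower bounds in (2) with $\bar\sigma/4$. Applying the first and then the second gives

$$\|F_u^{-1}Z\|\le\frac4{\bar\sigma}(1+\|\Gamma_u\|),\qquad\|F_u^{-1}\|\le\frac4{\bar\sigma}(1+\|F_u^{-1}Z\|)\le\frac{20}{\bar\sigma^2t}.$$

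By (4) and (5), the homotopy $F_u+u(P_j-\tilde P_j)$ from $F$ to $P_j+ZE'Z^*$ is invertible at every such point.

A zero of $\det(P_j+ZE'Z^*)$ in $|\zeta|\le1/4$ therefore lies in some $B_\lambda$, whose closure is contained in $|\zeta|<1/2$. By the argument principle, that disc contains exactly one zero, counted with multiplicity.

**Combining the rounds.** Use radius $r_1=s/2$ in the first round. If round $a$ yields tolerance $t_a$, use $r_{a+1}=t_a/4$ on the uncertified indices. The total perturbation is at most $s$, and the rounds after round $a$ add at most $t_a/3$. So half of the last tolerance is valid for every index.

There are at most $1+\log_kN$ rounds, and $r_a/r_{a+1}=O(km^6p^3)=O(C_1^3k^7)$. The total loss is thus at most $(2N)^{O(\log C_1)}(Nk)^7$. Its logarithm is $O(\beta\log C_1)$, whereas $p\ge C_1\beta$. Hence (5) holds in every round once $C_1$ is a large enough absolute constant.

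All parameters and bit lengths are polynomial in $m\beta$, so the cost is $N(m\beta)^C$. ∎

### B.2 Proof of Lemma 4.4

The proof uses only that $H_0$ has at most $h$ blocks and that $U,W$ have $h\le n$ columns.

Write $H_0=S\,\mathrm{diag}(d_1,\dots,d_n)S^{-1}$, where $S$ is block diagonal, and put $\Pi_l=Se_{ll}S^{-1}$. In a block of size at least 2, let $g_l$ be the distance from $d_l$ to the other eigenvalues of that block. Lemma 3.3 gives $\|\Pi_l\|\le4g_l/t$, and hence $g_l\ge t/4$.

**Step 1: covering the spectrum.** For $c\in\mathbb C$, let $J(c)$ contain, for each block, the index of one eigenvalue nearest to $c$. For $l\notin J(c)$ we have $|c-d_l|\ge g_l/2\ge t/8$.

Start from the square $|\mathrm{Re}\,z|,|\mathrm{Im}\,z|\le4$. Split a square with center $c$ and side $\ell$ into four whenever $|c-d_l|<8\ell$ for some $l\notin J(c)$. All sides remain at least $t/128$, and only $O(n)$ squares of each size are split. We end with $N=O(n\beta)$ squares.

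For square $j$, put $J_j=J(c_j)$ and $z=c_j+4\ell_j\zeta$. The square lies in $|\zeta|\le1/4$. For $|\zeta|\le1$ and $l\notin J_j$,

$$|z-d_l|\ge|c_j-d_l|/2\ge g_l/4\ge t/16.\tag{6}$$

Thus $T_j(z)=\sum_{l\notin J_j}\Pi_l/(z-d_l)$ is holomorphic there, with $\|T_j\|\le16n/t$.

**Step 2: choosing the directions of perturbation.** For every vector $x$,

$$x=\sum_{l\in J_j}\Pi_lx+T_j(z)UW^*x+T_j(z)(z-H)x.\tag{7}$$

Take the vectors $Se_l$ for $l\in J_j$, and the columns of the first $O(\beta)$ Taylor coefficients of $T_jU$ in $\zeta$. Round them to accuracy $2^{-O(\beta)}$, and let $\mathcal K_j$ be their span. It has dimension $O(h\beta)$. Define corresponding subspaces for $H^*$.

Lemma C.1, applied to these $2N$ subspaces, gives a matrix $Y$ with $(h\beta)^{O(1)}$ columns and $\|Y\|\le1$. On each subspace, $\|Y^*x\|\ge\alpha\|x\|$, where $\alpha=\Omega((n\beta)^{-1/2})$ depends only on $n$ and $N$.

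With large enough constants in the truncation and rounding, (7) shows that for $z$ in square $j$,

$$\mathrm{dist}(x,\mathcal K_j)\le\frac{16n}t\|(z-H)x\|+\frac\alpha4\|x\|.$$

Since $\alpha\|x\|\le\|Y^*x\|+2\,\mathrm{dist}(x,\mathcal K_j)$, we obtain

$$\frac\alpha2\|x\|\le\|Y^*x\|+\frac{32n}t\|(z-H)x\|.\tag{8}$$

This is trivial for $|z|>4$, so it holds for all $z$. The same in
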